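# Doubly robust estimation of while-alive estimands when dropout depends on a latent event rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Participants in chronic disease trials often withdraw because their health is deteriorating. Existing doubly robust estimators of the while-alive event rate can then be inconsistent, because they require recorded variables to explain censoring. We show that the recurrent events themselves can remove this bias. We assume that one event type is conditionally Poisson with a latent rate, that dropout depends on health only through the history of this rate and of recorded covariates, and that rates and covariates are bounded. The law of the latent process and its effects on death and dropout are otherwise arbitrary. We construct an operator-valued product-limit estimator that is consistent throughout this model, which proves identification. Its error is bounded in probability by the product of a censoring-side and an outcome-side approximation error. Without tuning to smoothness, it attains the rate $n^{-(a+b)/4}$ on approximation classes with exponents $a,b\in[0,1]$. It attains $(\log\log n/\log n)^{\alpha+\beta}$ under Hölder dependence on the current state and mild regularity in time. Both rates are minimax when the Poisson events count toward the outcome and the class radii are large enough; the first lower bound also assumes a run-in period. For cluster-randomized trials with bounded cluster sizes, the product bound persists under arbitrary within-cluster dependence, and a nondegenerate finite-dimensional version is asymptotically normal if either the censoring or the outcome working models are correct.

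## 1 Introduction

Trials in heart failure, lung disease and geriatric care often count hospitalizations, exacerbations or falls up to death. The exposure-weighted while-alive rate summarizes such data by dividing the expected weighted event count by the restricted mean survival time (Mao, 2023; Schmidli et al., 2023). Estimating it requires an assumption about participants who leave early. These are frequently the participants whose health is failing, and failing health also brings more events and earlier death. Baseline covariates cannot record a deterioration that begins after randomization, and the event history records it only with noise.

Most available methods attribute censoring to recorded variables. Ghosh and Lin (2000) and Mao (2023) assume independent censoring. Inverse weighting permits dependence on the observed past (Robins and Rotnitzky, 1992), and Baer et al. (2025) give multiply robust estimators for recurrent events with death. Fang, Zhao and Li (2026) build doubly robust while-alive estimators from local Nelson–Aalen increments, for individually-randomized trials (IRTs) and cluster-randomized trials (CRTs). They name dropout driven by unmeasured health as the first limitation of their method. The difficulty appears in the simplest case. Suppose that there are no covariates or deaths, and that a nondegenerate frailty $V$ is both the event rate and the dropout hazard. The local Nelson–Aalen rate then targets $E(Ve^{-Vt})/E(e^{-Vt})$, which is below the true rate $E(V)$. For a single survival time, dependent censoring cannot be corrected without further information (Tsiatis, 1975).

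Two lines of work supply such information. Joint frailty models use the repeated events to learn about a time-constant multiplicative frailty within a regression model (Wang et al., 2001; Huang and Wang, 2004; Liu et al., 2004). Proximal survival analysis (Ying, 2024) allows a time-varying latent process. It requires two kinds of proxy, completeness conditions, and the existence of bridge processes, which solve ill-posed integral equations. These are the methods closest to ours (Table 1).

In this article, dropout may depend on the entire history of a latent event rate, with no regression model, Markov property or bridge process. We replace the risk set and the censoring count in the Nelson–Aalen construction by operators. Their entries are unbiased estimates of all moments of the latent history. The resulting product integral passes the weight of those who drop out to those who remain, so that the latent moments stay balanced.

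Several ingredients are borrowed. The law of a Cox process determines that of its directing measure (Last and Penrose, 2017), so identification here is a continuous-time relative of effect restoration (Kuroki and Pearl, 2014). Unbiased substitutes for functions of a mismeasured variable go back to Stefanski (1989) and Nakamura (1990), and error-corrected weights appear in McCaffrey et al. (2013) and Agarwal and Singh (2021). Robins et al. (2007) noted the double robustness of least squares, and Hengartner (1997) obtained rates in $\log\log n/\log n$ for Poisson demixing. Our contribution is a single estimator for path-dependent latent censoring, its finite-sample product bound, and matching lower bounds.

Section 2 develops the estimator and its optimality in IRTs. Section 3 treats CRTs and inference, and Section 4 discusses limitations. All proofs are in the Supplementary Appendix.

**Table 1.** Related methods.

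| Method | Dropout may depend on | Main additional requirement |
|---|---|---|
| Fang et al. (2026) | Baseline covariates | Correct censoring or outcome models |
| Huang and Wang (2004) | A time-constant frailty | Poisson events and multiplicative regression models |
| Ying (2024) | A latent process | Two kinds of proxy, bridge processes, completeness |
| This article | The history of a latent event rate | One conditionally Poisson event type, boundedness |

## 2 While-alive estimand and estimator in individually-randomized trials

### 2.1 Notation and estimands

Under consistency and simple randomization, the $n$ participants in an arm are independent draws from that arm's potential outcome law. We therefore work within one arm. Error bounds for the treatment contrast follow by adding those for the two arms.

Fix a horizon $\tau$. A participant has a death time $D>0$ and finitely many recurrent event processes $N_1,N_2,\ldots$, all stopped at $D$. With prespecified weights $w_k\ge0$, put $N^w=\sum_k w_kN_k$ and $T=D\wedge\tau$. The estimands are
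$$
\mu=E\{N^w(\tau)\},\qquad \nu=E(T),\qquad \psi=\mu/\nu .
$$
Let $C$ be the censoring time, $X=C\wedge T$, $Y(t)=\mathbb I(X\ge t)$ and $N^C(t)=\mathbb I(C\le t,\,C<T)$. Events and a left-continuous covariate process $Z(t)\in\mathbb R^{d_Z}$ are observed up to $X$. By convention, $Z$ equals the baseline covariate vector on $[-1,0]$.

We call event type 1 the *marker*. It may also be recorded during a run-in period $[-\tau_0,0]$, and $\tau_0=0$ is allowed. Write $N_1(t)=N^\circ(t\wedge D)-N^\circ(0)$, where $N^\circ$ is a counting process on $[-\tau_0,\tau]$. Let $r(t)$ be its unobserved, left-continuous rate, and let $\Lambda(t)=\int_{-\tau_0}^t r$. Values after death are only a notational convenience.

The path $(Z,\Lambda)$ belongs to the Hilbert space
$$
\mathcal X=L^2([-1,\tau];\mathbb R^{d_Z})\oplus L^2[-\tau_0,\tau].
$$
The *latent history* $x_t\in\mathcal X$ is this path set to zero after $t$. Let $\xi=(Z,r,D,N_2,N_3,\ldots)$. Let $\mathcal F_t$ be the usual augmentation of the filtration generated by $x_t$, $N^\circ$ and the observed processes up to $t$.

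### 2.2 Doubly robust estimation

**Assumption 1 (Conditionally Poisson marker).** Given $(\xi,C)$, the process $N^\circ$ is Poisson with rate $r$.

**Assumption 2 (Health dependent censoring).** For a nonnegative Borel function $c(t)=c(t,x_t)$,
$$
P(C>t\mid\xi)=K(t):=\exp\Big\{-\int_0^tc(s)\,ds\Big\},\qquad t\le T.
$$

**Assumption 3 (Boundedness).** A known constant $B\ge1$ bounds $|Z|$, $r$, $c$, $1/\nu$, and the $\mathcal F_t$-intensity of each observed recurrent event process.

Assumption 1 says that marker events reveal health without changing it, as in joint frailty models. It does not restrict the joint law of $\xi$. Events of other types may directly affect the latent rate and death, and they may affect dropout if their history is included in $Z$.

Let $\tau_*=\tau+\tau_0$, $\rho=B\sqrt{1+\tau}+\sqrt{\tau_*}(1+B\tau_*)$ and $\kappa=1/(4\rho^2)$. Collect all tensor powers of the latent history in
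$$
\Phi_t=\Big(\frac{\kappa^{k/2}}{\sqrt{k!}}\,x_t^{\otimes k}\Big)_{k\ge0}\in\mathbb H:=\bigoplus_{k\ge0}\mathcal X^{\otimes k}.
$$
The vector $\mathbf 1=(1,0,\ldots)$ satisfies $\langle\mathbf 1,\Phi_t\rangle=1$. Truncating every tensor factor at time $t$ defines an orthogonal projection $P_t$. Its range $\mathbb H_t$ increases with $t$, and $\Phi_t=P_t\Phi_\tau$.

Although $\Phi_t$ is unobserved, $\Phi_t\otimes\Phi_t$ has an unbiased substitute. Write
$$
x_t=z_t+\int_{-\tau_0}^t\chi_{s,t}\,r(s)\,ds,\qquad z_t=(Z\,\mathbb I_{[-1,t]},0),\quad \chi_{s,t}=(0,\mathbb I_{[s,t]}).
$$
Let $\widehat x_t^{(k)}$ be the sum of all tensors $u_1\otimes\cdots\otimes u_k$ in which each factor is either $z_t$ or $\chi_{s,t}$ for a marker event time $s<t$, with *no event used twice*. Set $\widehat x_t^{(0)}=1$. Let $Q(t)$ be the self-adjoint operator on $\mathbb H$ whose $(j,k)$ block is
$$
\kappa^{(j+k)/2}(j!\,k!)^{-1/2}\,\widehat x_t^{(j+k)}.
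$$

**Proposition 1 (Unbiased latent moments).** Under Assumptions 1 and 3, $Q(t)=P_tQ(\tau)P_t$, and $Q(t)$ is observed whenever $t\le X$. Moreover, with HS denoting the Hilbert–Schmidt norm,
$$
E\{Q(t)\mid\xi,C\}=\Phi_t\otimes\Phi_t,\qquad E\|Q(\tau)\|_{\rm HS}^2\le2 .
$$

Writing $\mathbb P_n$ for the sample average, define the operator-valued risk set and censoring increment
$$
\widehat\Sigma(t)=\mathbb P_n\{Y(t)Q(t)\},\qquad d\widehat\Xi(t)=\mathbb P_n\{Q(t)\,dN^C(t)\}.
$$
Let $\widehat\Omega(t)=\{\widehat\Sigma(t)_++n^{-1/2}I\}^{-1}$, where the subscript $+$ sets negative eigenvalues to zero. The product-limit recursion is
$$
\widehat\gamma(0)=\mathbf 1,\qquad d\widehat\gamma(t)=\widehat\Omega(t)\,d\widehat\Xi(t)\,\widehat\gamma(t-). \tag{1}
$$
It has one step at each observed dropout. Participant $i$ receives the weight $\widehat W_i(t)=\langle\widehat\gamma(t-),Q_i(t)\mathbf 1\rangle$, and
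$$
\widehat\mu=\mathbb P_n\int_0^\tau\widehat W\,Y\,dN^w,\qquad
\widehat\nu=\mathbb P_n\int_0^\tau\widehat W\,Y\,dt,\qquad
\widehat\psi=\frac{\widehat\mu}{\max(\widehat\nu,1/B)}. \tag{2}
$$
If only the block $(0,0)$ is kept, (1) is a regularized product-limit estimator of the inverse censoring probability.

Two latent quantities govern the error. On the censoring side it is $c/K$, the derivative of $1/K$. On the outcome side it is the mean remaining outcome,
$$
m_\mu(t)=E\{N^w(\tau)-N^w(t)\mid x_t,D>t\},\qquad m_\nu(t)=E(T-t\mid x_t,D>t).
$$
For a random variable $f$ and $\lambda>0$, put $\|f\|_t^2=E\{Y(t)f^2\}$ and
$$
e_t(f;\lambda)^2=\min_{p\in\mathbb H}\big\{\|f-\langle p,\Phi_t\rangle\|_t^2+\lambda\|p\|^2\big\}. \tag{3}
$$
Define
$$
\varepsilon_C(\lambda)^2=\lambda+\int_0^\tau e_t\{c(t)/K(t);\lambda\}^2dt.
$$
Define $\varepsilon_\mu$ and $\varepsilon_\nu$ in the same way from $m_\mu$ and $m_\nu$, and let $\varepsilon_O=\varepsilon_\mu+\varepsilon_\nu$.

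**Theorem 1 (Componentwise product bound).** For each $\eta\in(0,1)$ there is a constant $A$, depending only on $\eta,B,\tau,\tau_0$ and the event weights, with the following property. For every $n$ and every law satisfying Assumptions 1–3, with probability at least $1-\eta$,
$$
|\widehat\mu-\mu|\le A\varepsilon_C\varepsilon_\mu,\qquad
|\widehat\nu-\nu|\le A\varepsilon_C\varepsilon_\nu,\qquad
|\widehat\psi-\psi|\le A\varepsilon_C\varepsilon_O,
$$
where the errors are evaluated at $\lambda=n^{-1/2}$.

The estimator fits no outcome regression. The second factor arises because the error in the weights is nearly orthogonal to every function that (3) approximates well. No lower bound on the eigenvalues of the risk set operator is needed.

### 2.3 Asymptotic properties

**Corollary 1 (Identification and consistency).** Under Assumptions 1–3 alone, $(\widehat\mu,\widehat\nu,\widehat\psi)\to(\mu,\nu,\psi)$ in probability. In particular, the observed data law determines all three estimands.

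For rates, consider two families of laws satisfying Assumptions 1–3, with a fixed radius $L$.

* For $a,b\in[0,1]$, the class $\mathcal A(a,b)$ requires $\varepsilon_C(\lambda)\le L\lambda^{a/2}$ and $\varepsilon_O(\lambda)\le L\lambda^{b/2}$ for all $\lambda\in(0,1]$.
* For $\alpha,\beta\ge0$, the class $\mathcal H(\alpha,\beta)$ concerns the current state $v(t)=\{Z(t),r(t)\}$. It requires $c(t)$ to be a function of $\{t,v(t)\}$ whose $\alpha$-Hölder norm in $v$ on $[-B,B]^{d_Z}\times[0,B]$ is at most $L$. It requires the same of $m_\mu$ and $m_\nu$, with exponent $\beta$. A zero exponent means that the corresponding requirement is dropped. Finally, for a fixed $\zeta\in(0,1]$,
$$
E\{Y(t)|v(t)-v(t-s)|\}\le Ls^\zeta,\qquad 0<s\le t\le\tau. \tag{4}
$$

Condition (4) allows both jumps and diffusion-like paths.

**Theorem 2 (Adaptive minimax optimality).** Let $(\mathcal P,\delta_n)$ be either
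$$
\big(\mathcal A(a,b),\ n^{-(a+b)/4}\big)\qquad\text{or}\qquad\big(\mathcal H(\alpha,\beta),\ (\log\log n/\log n)^{\alpha+\beta}\big).
$$

(i) The estimator (2) satisfies $\widehat\psi-\psi=O_p(\delta_n)$ uniformly over $\mathcal P$.

(ii) Suppose that $w_1>0$, that $B\ge4/\tau$, and that $L$ is sufficiently large. For $\mathcal A(a,b)$, suppose also that $\tau_0>0$. Then there is $A_0>0$ such that, for all large $n$, every estimator $\widetilde\psi$ satisfies
$$
\sup_{P\in\mathcal P}P\big(|\widetilde\psi-\psi|\ge A_0\delta_n\big)\ge1/4 .
$$

The lower bounds use a time-constant frailty. Within these classes, therefore, an unknown time-varying health process costs nothing in rate. Taking both exponents to be zero shows that the consistency in Corollary 1 cannot be uniform.

**Corollary 2 (Additive hazards).** Under Assumptions 1–3, suppose that $c(t)=c_0(t)+\langle f(t),x_t\rangle$, where $c_0$ and $f$ are unknown, bounded and deterministic. Then $\widehat\psi-\psi=o_p(n^{-1/4})$, whatever the latent process and the law of death.

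Suppose further that $Z$ is time-constant and $r(t)=Vr_0(t)$, where $V$ is bounded and $r_0$ is deterministic with positive integral over the run-in period. Suppose that, given $(Z,V)$, the death hazard and the event rates among survivors are affine in $(Z,V)$ with bounded time-dependent coefficients. Then $\widehat\psi-\psi=O_p(n^{-1/2})$, whatever the law of $(Z,V)$.

## 3 Extension to cluster-randomized trials

### 3.1 Notation and estimands

Suppose that an arm contains $M$ independent and identically distributed clusters of sizes $n_i\le B$, and include $n_i$ among the baseline covariates. Following Fang et al. (2026), take $\omega_i=1$ for the cluster-average target and $\omega_i=n_i$ for the individual-average target. In this section, expectations refer to a uniformly chosen member of a random cluster. The estimand is
$$
\psi_\omega=\theta_\mu/\theta_\nu,\qquad\theta_\mu=E\{\omega N^w(\tau)\},\qquad\theta_\nu=E(\omega T).
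$$

**Assumption 4 (Marginal model).** The record of a uniformly chosen member satisfies Assumptions 1–3.

Dependence between members, including between their dropout times, is unrestricted.

### 3.2 Doubly robust estimation

We give two estimators. For the first, select one member from each cluster, as in within-cluster resampling (Hoffman et al., 2001). Compute (2) with both outcomes multiplied by $\omega_i$. Let $\widehat\psi_\omega^{\rm med}$ be the lower median of the results over all possible selections.

The second estimator uses all members and only finite matrices. Choose features $\phi_1=1,\phi_2,\ldots,\phi_J$ and times $s_1=0,s_2,\ldots,s_J\in[0,\tau)$. Each $\phi_k$ is a polynomial in finitely many continuous linear functionals of $x_{s_k}$. Thus $\phi_k=\langle p_k,\Phi_\tau\rangle$ for some $p_k\in\mathbb H_{s_k}$ with finitely many nonzero components.

Call feature $k$ *available* at $t$ if $s_k<t$. Let $\phi(t)$ be the feature vector, and let $Q^\phi(t)$ be the matrix with entries $\langle p_k,Q(t)p_l\rangle$. In both, unavailable coordinates are set to zero. Apply (1) and the first two formulas of (2) with four changes:

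* replace $Q$ by $Q^\phi$;
* replace $\mathbb P_n$ by $M^{-1}\sum_in_i^{-1}\sum_{j=1}^{n_i}$;
* take $\widehat\Omega(t)$ to be the Moore–Penrose inverse of $\widehat\Sigma(t)$;
* multiply both outcomes by $\omega_i$.

Denote the results by $\widehat\theta_\mu$ and $\widehat\theta_\nu$, and their ratio by $\widehat\psi_\omega^\phi$.

The censoring working model $\mathcal C$ states that, for almost every $t$, $c(t)/K(t)$ is a linear combination of the available features on $\{X\ge t\}$. The outcome working models $\mathcal O_\mu$ and $\mathcal O_\nu$ state the same for $\omega m_\mu(t)$ and $\omega m_\nu(t)$. The coefficients are unspecified functions of time.

For example, let $\phi=\{1,\Lambda(0)\}^{\mathsf T}$, and let $N_0$ be the run-in event count. Then
$$
Q^\phi=\begin{pmatrix}1&N_0\\N_0&N_0(N_0-1)\end{pmatrix},
$$
and $\mathcal C$ holds if the odds of dropout by each time are affine in the latent run-in rate.

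### 3.3 Asymptotic properties

**Theorem 3 (Double robustness and asymptotic normality).** Suppose that Assumption 4 holds.

(i) The bound for $\widehat\psi$ in Theorem 1 holds for $\widehat\psi_\omega^{\rm med}-\psi_\omega$, with $n=M$ and with $\varepsilon_O$ computed from $\omega m_\mu$ and $\omega m_\nu$. In particular, $\widehat\psi_\omega^{\rm med}$ is consistent.

(ii) Suppose that the eigenvalues of $E\{Y(t)\phi(t)\phi(t)^{\mathsf T}\}$ on the available coordinates are bounded away from zero on $(0,\tau]$. Then $\widehat\theta_\mu$ is consistent under $\mathcal C$ or $\mathcal O_\mu$, and $\widehat\theta_\nu$ is consistent under $\mathcal C$ or $\mathcal O_\nu$. Under $\mathcal C$ or $\mathcal O_\mu\cap\mathcal O_\nu$,
$$
\sqrt M(\widehat\psi_\omega^\phi-\psi_\omega)=\frac1{\sqrt M}\sum_{i=1}^M\frac{\varphi_{\mu,i}-\psi_\omega\varphi_{\nu,i}}{\theta_\nu}+o_p(1),
$$
with the square-integrable, mean-zero influence functions in (S10). The limit is normal, and the cluster bootstrap estimates it consistently.

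Taking $n_i=1$ gives the corresponding inference for IRTs.

## 4 Discussion

Under Assumptions 1–3, the while-alive rate can be recovered although the health process that drives dropout is never observed. One estimator is optimal from the logarithmic to the parametric regime. Theorem 2 also shows why working models remain useful: under Hölder smoothness alone, no method can be accurate uniformly at a polynomial rate.

The main substantive restriction is that a realized marker event does not itself trigger dropout, death or later events. Some such restriction is needed, as an example with an unbounded frailty illustrates. Let $V$ be standard exponential, with no deaths and no run-in. In one model, the event rate and the dropout hazard both equal $V$. In another, the event rate is $V(1+2t)^{-1/2}$ and the dropout hazard is $\{N_1(t-)+1\}/(1+2t)$. By gamma conjugacy, both observed intensities equal $\{N_1(t-)+1\}/(1+2t)$ in both models. Yet $\psi=1$ in the first and $\psi=(\sqrt{1+2\tau}-1)/\tau$ in the second. Minor events are therefore more credible markers than major ones. Since Fang et al. (2026) make no Poisson assumption, neither their model nor ours contains the other.

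Several questions remain open. We have not derived a limit law for the infinite-dimensional estimator, nor shown that the finite-dimensional estimator is efficient. Evaluating (1) in practice requires truncation, and we have not studied numerical performance.

# Supplementary Appendix

Section A1 gives the basic identities, and Section A2 proves Theorem 1. Section A3 proves the corollaries and the upper bounds, Section A4 the lower bounds, and Section A5 the CRT results.

Throughout, $G(t)$ is either $\omega N^w(t)$ or $\omega(t\wedge D)$. Here $\omega\in[1,B]$ is a function of baseline covariates, equal to one in IRTs. We write $\theta=E\{G(\tau)\}$, take $m(t)$ to be a jointly measurable version of $E\{G(\tau)-G(t)\mid x_t,D>t\}$, and let $\varepsilon_G$ be its approximation error. The symbol $\lesssim$ hides constants that do not depend on $n$ or on the law within the class considered.

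## A1 Full data and observed data identities

### A1.1 Proof of Proposition 1

Truncation at $t$ sends $z_\tau$ to $z_t$. It sends $\chi_{s,\tau}$ to $\chi_{s,t}$ if $s<t$, and to zero otherwise. This gives $Q(t)=P_tQ(\tau)P_t$, and observability is clear from the definition.

Given $(\xi,C)$, the expected sum of a function over ordered $j$-tuples of distinct marker events is its integral against $\prod_{l\le j}r(s_l)\,ds_l$ (Last and Penrose, 2017, Chapter 4). Expanding $x_t^{\otimes k}$ multilinearly therefore gives $E(\widehat x_t^{(k)}\mid\xi,C)=x_t^{\otimes k}$.

Let $N$ be the total count of $N^\circ$. It is conditionally Poisson with mean at most $\ell=B\tau_*$. Its falling factorials satisfy $(N)_j^2=\sum_i\binom ji^2i!\,(N)_{2j-i}$, so
$$
E\{(N)_j^2\}\le j!\sum_i\binom ji\ell^{2j-i}\le j!\,(1+\ell)^{2j}.
$$
Also,
$$
\|\widehat x_\tau^{(k)}\|\le\sum_j\binom kj(B\sqrt{1+\tau})^{k-j}\tau_*^{j/2}(N)_j .
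$$
Minkowski's inequality yields $E\|\widehat x_\tau^{(k)}\|^2\le k!\rho^{2k}$. Hence
$$
E\|Q(\tau)\|_{\rm HS}^2\le\sum_{j,k}\binom{j+k}{j}(\kappa\rho^2)^{j+k}=\sum_{l\ge0}2^{-l}=2.\qquad\square
$$

The process $Q$ is adapted and continuous, and hence predictable. Since $\|x_t\|\le\rho$, we also have $\|\Phi_t\|^2\le e^{1/4}$.

### A1.2 Compensators

By Assumption 1, $N^\circ$ and $C$ are independent given $\xi$. Thus Assumption 2 also holds conditionally on $(\xi,N^\circ)$. It follows that $M^C=N^C-\int Yc\,dt$ is a martingale when $(\xi,N^\circ)$ is revealed at time zero. Being adapted to $\mathcal F_t$, it is an $\mathcal F_t$-martingale. Revealing $(\xi,C)$ instead shows that the observed marker has intensity $Yr$.

By Assumption 3, $Y\,dG=g\,dt+dM^G$, where $g$ is bounded and predictable and $d\langle M^G\rangle\lesssim dt$. For almost every $t$,
$$
E\{g(t)Q(t)\mathbf 1\}=E\{g(t)\Phi_t\}=:\bar g(t). \tag{S1}
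$$
For time alive and for marker events, (S1) follows from Proposition 1 because $g$ is a function of $(\xi,C)$. For any other event type, the observed counting process is a function of $(\xi,C)$. The integral of $Q\mathbf 1-\Phi$ against it therefore has mean zero over every interval, and passing to the compensator gives (S1).

A participant is uncensored with conditional probability at least $e^{-B\tau}$. Therefore $E\{G(\tau)^2\}\le e^{B\tau}E(\int Y\,dG)^2\lesssim1$. By Jensen's inequality, $\|m(t)\|_t\lesssim1$ for almost every $t$.

### A1.3 The bias of a weight path

Put $\bar m(t)=E[K(t)\{G(\tau)-G(t)\}\Phi_t]$. For almost every $t$ and every bounded measurable $f$,
$$
E[K(t)\{G(\tau)-G(t)\}f(x_t)]=E\{\mathbb I(D>t)K(t)m(t)f(x_t)\}=E\{Y(t)m(t)f(x_t)\}.
$$
In particular, $\bar m(t)=E\{Y(t)m(t)\Phi_t\}$ for almost every $t$.

**Lemma A1.** Let $\gamma$ be a deterministic right-continuous path of bounded variation, with $\gamma(0)=\mathbf 1$ and $\gamma(t)\in\mathbb H_t$. Then
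$$
\int_0^\tau\langle\gamma,\bar g\rangle dt-\theta=\int_0^\tau\langle\bar m,d\gamma\rangle-\int_0^\tau E\{Ymc\,\langle\gamma,\Phi_t\rangle\}\,dt .
$$

*Proof.* Let $W(t)=\langle\gamma(t),\Phi_\tau\rangle=\langle\gamma(t),\Phi_t\rangle$. Using the compensator and then conditioning on $(\xi,N^\circ)$,
$$
\int\langle\gamma,\bar g\rangle dt=E\int W(t-)Y(t)\,dG(t)=E\int W(t-)K(t)\,dG(t).
$$
The product rule gives $W(t-)K(t)-1=\int_{(0,t)}K(dW-cW\,ds)$. By Fubini's theorem, the left side of the lemma equals
$$
E\int K(s)\{G(\tau)-G(s)\}\{dW(s)-c(s)W(s)\,ds\}.
$$
Now use $dW(s)=\langle d\gamma(s),\Phi_s\rangle$ and the identity preceding the lemma. $\square$

## A2 Proof of the product bound

Let $\lambda=n^{-1/2}$. The symbols $E'$ and $\|\cdot\|_t$ integrate over a new participant while holding the sample fixed. Statements at a fixed time are understood for almost every time. By Proposition 1,
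$$
\Sigma(t):=E(YQ)=E(Y\Phi_t\otimes\Phi_t),\qquad\Xi(t):=E(YcQ)=E(Yc\,\Phi_t\otimes\Phi_t).
$$
Write $d\widehat\Xi=\Xi_n\,dt+d\mathcal M$, where $\Xi_n=\mathbb P_n(YcQ)$ and $d\mathcal M=\mathbb P_n(Q\,dM^C)$. Since $\widehat\Omega(t)$ commutes with $P_t$, we have $\widehat\gamma(t)\in\mathbb H_t$.

### A2.1 Localization

Put $u(t)=\sqrt n\|\Xi_n(t)-\Xi(t)\|_{\rm HS}$, so that $Eu(t)^2\le2B^2$. Next,
$$
\|\widehat\Sigma(t)-\Sigma(t)\|_{\rm HS}\le\|(\mathbb P_n-E)\{Y(t)Q(\tau)\}\|_{\rm HS}.
$$
Symmetrize the right side and order the participants by decreasing $X_i$. The resulting sums are partial sums of a Rademacher series. Doob's $L^2$ inequality then gives
$$
nE\sup_t\|\widehat\Sigma(t)-\Sigma(t)\|_{\rm HS}^2\le16E\|Q(\tau)\|_{\rm HS}^2\le32 .
$$
Fix $R\ge1$. Let $\iota(t)$ be the indicator that
$$
\sup_{s\le t}\|\widehat\Sigma(s)-\Sigma(s)\|_{\rm HS}\le R\lambda,\qquad\int_0^tu^2\le R^2,\qquad\mathbb P_n\|Q(t)\|_{\rm HS}^2\le R^2 .
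$$
This indicator is predictable and nonincreasing. On $(0,\tau]$ it equals $\mathbb I(t\le\sigma)$ for a stopping time $\sigma$. By Markov's inequality,
$$
P\{\iota(\tau)=0\}\le(34+2B^2\tau)/R^2. \tag{S2}
$$
Constants in the rest of this section may depend on $R$. Up to $\sigma$, the recursion has at most $n$ steps, each with bounded coefficients. All local martingales below are therefore true martingales after stopping.

Define
$$
(v,v')_t=\langle v,\{\Sigma(t)+\lambda\}v'\rangle,\qquad|v|_t^2=(v,v)_t,\qquad|v|_{*}^2=\langle v,\{\Sigma(t)+\lambda\}^{-1}v\rangle .
$$
The positive part is the Hilbert–Schmidt projection onto the cone of positive operators, which contains $\Sigma$. Thus $\|\widehat\Sigma_+-\Sigma\|\le R\lambda$ when $\iota(t)=1$. In that case $\Sigma+\lambda\preceq(1+R)(\widehat\Sigma_++\lambda)$, and
$$
|\widehat\Omega v|_t\le(1+R)|v|_*,\qquad|v|_*\le\lambda^{-1/2}\|v\|,\qquad|E'(Yf\Phi_t)|_*\le\|f\|_t. \tag{S3}
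$$
The last inequality follows from duality and the Cauchy–Schwarz inequality.

Let $p(t),q(t)\in\mathbb H_t$ be the minimizers in (3) for $c(t)/K(t)$ and $m(t)$. Let $e_C(t)^2$ and $e_G(t)^2$ be the minimum values. Each minimizer has the form $(\Sigma+\lambda)^{-1}E(Yf\Phi_t)$ and is therefore measurable in $t$.

### A2.2 Stability of the weights

Let $\gamma^\circ(t)=\mathbf 1+\int_0^tp(s)\,ds$ and $\widetilde\gamma=\widehat\gamma-\gamma^\circ$. For $s\le t$ we have $\langle p(s),\Phi_t\rangle=\langle p(s),\Phi_s\rangle$ and $\|\cdot\|_t\le\|\cdot\|_s$. Since $1/K(t)=1+\int_0^tc/K$, it follows that
$$
\|1/K(t)-\langle\gamma^\circ(t),\Phi_t\rangle\|_t+\sqrt\lambda\|\gamma^\circ(t)\|\lesssim\varepsilon_C .
$$
Consequently, with $F_t=c(t)\langle\widehat\gamma(t),\Phi_t\rangle-\langle p(t),\Phi_t\rangle$,
$$
\sqrt\lambda\|\widehat\gamma\|\lesssim|\widetilde\gamma|_t+\varepsilon_C,\qquad\|F_t\|_t\lesssim|\widetilde\gamma|_t+\varepsilon_C+e_C(t). \tag{S4}
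$$
By (1), $d\widetilde\gamma=\mathsf d(t)\,dt+\widehat\Omega\,d\mathcal M\,\widehat\gamma(t-)$, where
$$
\mathsf d=\widehat\Omega\Xi_n\widehat\gamma-p=\widehat\Omega\big\{E'(YF_t\Phi_t)+(\Xi_n-\Xi)\widehat\gamma+(\Sigma-\widehat\Sigma_+-\lambda)p\big\}.
$$
When $\iota(t)=1$, (S3) and (S4) give
$$
|\mathsf d|_t\lesssim\|F_t\|_t+u\sqrt\lambda\|\widehat\gamma\|+\sqrt\lambda\|p\|\lesssim(1+u)(|\widetilde\gamma|_t+\varepsilon_C)+e_C(t). \tag{S5}
$$

Define the energy
$$
\mathcal E(t)=\varepsilon_C^2+2\int_0^t\big(\widetilde\gamma(s-),d\widetilde\gamma(s)\big)_s+\sum_{s\le t}|\widetilde\gamma(s)-\widetilde\gamma(s-)|_s^2 .
$$
We claim that $\mathcal E(t)\ge\varepsilon_C^2+|\widetilde\gamma(t)|_t^2$. For the term $\lambda\|\widetilde\gamma\|^2$, the chain rule gives equality. For the other term, take a new participant and put $y(s)=\langle\widetilde\gamma(s),\Phi_\tau\rangle$. Then
$$
Y(t)y(t)^2\le y(t\wedge X)^2=\int_0^tY(s)\,d\{y(s)^2\}.
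$$
Apply $E'$, noting that $\widetilde\gamma(s-)$ and $d\widetilde\gamma(s)$ lie in $\mathbb H_s$. This proves the claim.

Dropout times are almost surely distinct, and the dropout of participant $i$ causes the jump $n^{-1}\widehat\Omega Q_i\widehat\gamma(t-)$. By (S3), up to $\sigma$ the sum of squared jumps has a compensator with density at most
$$
(1+R)^2B\,n^{-1}\lambda^{-1}\,\mathbb P_n\|Q(t)\|_{\rm HS}^2\,\|\widehat\gamma\|^2\lesssim\lambda\|\widehat\gamma\|^2\lesssim\mathcal E(t).
$$
Here we used $n^{-1}=\lambda^2$. Together with (S5), this shows that the stopped energy is a martingale plus an absolutely continuous process. The derivative of the latter is at most $A_1(1+u)\mathcal E+e_C^2$ for a constant $A_1$.

Multiply by $\exp\{-A_1\int(1+u)\}$ and take expectations to obtain
$$
E\Big[e^{-A_1\int_0^{t\wedge\sigma}(1+u)}\mathcal E(t\wedge\sigma)\Big]\le\varepsilon_C^2+\int_0^\tau e_C^2\le2\varepsilon_C^2 .
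$$
Since $\int_0^\sigma u\le R\sqrt\tau$, we have $E\,\mathcal E(t\wedge\sigma)\lesssim\varepsilon_C^2$. By (S4),
$$
E\{\iota\,\lambda\|\widehat\gamma(t)\|^2\}\lesssim\varepsilon_C^2,\qquad E\{\iota\,\|F_t\|_t^2\}\lesssim\varepsilon_C^2+e_C(t)^2. \tag{S6}
$$

### A2.3 The implicit outcome regression

The process $\widehat q=\widehat\Omega\bar m$ is predictable, and
$$
\widehat q-q=\widehat\Omega\big[E\{Y(m-\langle q,\Phi_t\rangle)\Phi_t\}+(\Sigma-\widehat\Sigma_+-\lambda)q\big].
$$
When $\iota(t)=1$, (S3) gives $|\widehat q-q|_t\lesssim e_G(t)$. Hence
$$
\|\langle\widehat q,\Phi_t\rangle-m\|_t+\sqrt\lambda\|\widehat q\|\lesssim e_G(t). \tag{S7}
$$

### A2.4 Error decomposition

Let $\widehat\theta=\mathbb P_n\int\widehat WY\,dG$. Apply Lemma A1 to the realized path $\widehat\gamma$. By (1) and the definition of $\widehat q$,
$$
\langle\bar m,d\widehat\gamma\rangle=\langle\widehat q,d\widehat\Xi\,\widehat\gamma(t-)\rangle,\qquad\Sigma\widehat q-\bar m=(\Sigma-\widehat\Sigma_+-\lambda)\widehat q .
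$$
These identities give $\widehat\theta-\theta=T_1+T_2+T_3$, where
$$
\begin{aligned}
T_1&=\int\langle\widehat\gamma,\mathbb P_n(gQ\mathbf 1)-\bar g\rangle\,dt+\mathbb P_n\int\langle\widehat\gamma(t-),Q\mathbf 1\rangle\,dM^G,\\
T_2&=\int\langle\widehat q,(\Xi_n-\Xi)\widehat\gamma\rangle\,dt+\int\langle\widehat q,d\mathcal M\,\widehat\gamma(t-)\rangle,\\
T_3&=\int E'\{YF_t(\langle\widehat q,\Phi_t\rangle-m)\}\,dt+\int\langle p,(\Sigma-\widehat\Sigma_+-\lambda)\widehat q\rangle\,dt.
\end{aligned}
$$
Insert $\iota(t)$ in each integral. This changes nothing on $\{\iota(\tau)=1\}$. We bound the resulting terms by (S6), (S7) and the Cauchy–Schwarz inequality, using that martingales of different participants are orthogonal.

*The term $T_1$.* By (S1), $E\|\mathbb P_n(gQ\mathbf 1)-\bar g\|^2\lesssim\lambda^2$. The first integral therefore has absolute mean $\lesssim\sqrt\lambda\,\varepsilon_C$. The martingale has variance $\lesssim\lambda^2\int E(\iota\|\widehat\gamma\|^2)\,dt\lesssim\lambda\varepsilon_C^2$. Recall that $\sqrt\lambda\le\varepsilon_G$.

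*The term $T_2$.* The first integrand is $\lesssim\iota\,u\,e_G\sqrt\lambda\|\widehat\gamma\|$, so its integral has absolute mean $\lesssim\varepsilon_C\varepsilon_G$. The martingale has variance $\lesssim\lambda^2\int E(\iota\|\widehat q\|^2\|\widehat\gamma\|^2)\,dt\lesssim\varepsilon_C^2\varepsilon_G^2$.

*The term $T_3$.* Its absolute mean is $\lesssim\int\{\varepsilon_C+e_C(t)\}e_G(t)\,dt\lesssim\varepsilon_C\varepsilon_G$.

Thus $E\{\iota(\tau)|\widehat\theta-\theta|\}\lesssim\varepsilon_C\varepsilon_G$. Choose $R$ so that (S2) is at most $\eta/2$, and apply Markov's inequality to each of the two outcomes. The bound for the ratio follows from $\mu\lesssim1$ and
$$
|\widehat\psi-\psi|\le B|\widehat\mu-\mu|+B^2\mu|\widehat\nu-\nu|.\qquad\square
$$

## A3 Consistency and upper bounds

We repeatedly use the following consequence of the definition of $\Phi_t$:
$$
\prod_{l=1}^k\langle f_l,x_t\rangle=\langle p,\Phi_t\rangle\quad\text{for some $p$ with}\quad\|p\|\le\sqrt{k!}\,\kappa^{-k/2}\prod_{l=1}^k\|f_l\|. \tag{S8}
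$$

### A3.1 Proof of Corollary 1

The variable $x_t$ is bounded and takes values in a separable Hilbert space. Polynomials in finitely many of its coordinates are dense in $L^2$ of its law on $\{X\ge t\}$, by martingale convergence and the Stone–Weierstrass theorem. By (S8), $e_t(f;\lambda)\to0$ as $\lambda\to0$ for every square-integrable function $f$ of $x_t$.

Since $e_t(f;\lambda)\le\|f\|_t$, dominated convergence gives $\varepsilon_C(\lambda)\to0$ and $\varepsilon_G(\lambda)\to0$. Theorem 1 now gives consistency. Two models with the same observed law give the estimator the same probability limit, so their estimands agree. $\square$

The same domination shows that $\varepsilon_C$ and $\varepsilon_G$ are uniformly bounded for $\lambda\le1$. This covers zero exponents below.

### A3.2 Proof of Corollary 2

By (S8), $\langle f_1,x_t\rangle\langle f_2,x_t\rangle^k/k!$ has a representing vector of norm at most
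$$
\sqrt{(k+1)!}\,\kappa^{-(k+1)/2}\|f_1\|\|f_2\|^k/k!.
$$
This bound is summable in $k$, as is its analogue without the first factor. Thus an affine functional times the exponential of an affine functional has a representing vector, with norm bounded when the coefficients are bounded.

Under the first hypothesis, $c(t)/K(t)$ has this form. Hence $\varepsilon_C=O(n^{-1/4})$, while $\varepsilon_O=o(1)$ by Section A3.1.

Under the further hypotheses, $V$ is a constant multiple of $\int_{-\tau_0}^0\Lambda$. So $(Z,V)$ is a continuous linear function of $x_0$. Each $m(t)$ is an integral over $s\in[t,\tau]$ of an affine rate times the probability of surviving from $t$ to $s$, and this probability is the exponential of an affine functional. Hence $\varepsilon_O=O(n^{-1/4})$ as well. Apply Theorem 1. $\square$

### A3.3 Proof of Theorem 2(i)

For $\mathcal A(a,b)$ the claim is immediate from Theorem 1. For $\mathcal H(\alpha,\beta)$ with $\alpha>0$, write $c(t)=\mathsf c\{t,v(t)\}$, and let $d$ be a large integer.

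*Smoothing in time.* For $0<h\le1$ and $t\ge2h$, let
$$
v^h(t)=h^{-2}\int_0^h\!\!\int_0^hv(t-s-s')\,ds\,ds',
$$
and put $v^h(t)=0$ for $t<2h$. For $t\ge2h$, the last coordinate is $h^{-2}\int_0^h\{\Lambda(t-s)-\Lambda(t-s-h)\}\,ds$. Every coordinate is thus a linear functional of $x_t$ with norm at most $2h^{-3/2}$.

Let $c^h(t)=\mathsf c\{t,v^h(t)\}$. Boundedness, Jensen's inequality and (4) give
$$
\int_0^\tau\|c(t)-c^h(t)\|_t^2\,dt\lesssim h^{\zeta\min(\alpha,1)}.
$$
Take $h=d^{-A_2}$, with $A_2$ so large that the right side is at most $d^{-2\alpha}$. Because $\|\cdot\|_t$ decreases in $t$, replacing $c$ by $c^h$ in $c(t)\exp(\int_0^tc)$ causes an integrated squared error $\lesssim d^{-2\alpha}$.

*Polynomial approximation.* By Jackson's theorem on a cube (Timan, 1963), there are polynomials $\mathsf c_j(t,\cdot)$ of total degree at most $j$ with uniform error $\lesssim(j+1)^{-\alpha}$. Choosing rational coefficients makes the selection measurable in $t$. These polynomials are uniformly bounded, so expansion in Chebyshev polynomials bounds the absolute sum of their coefficients by $A_3^{j+1}$.

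With $j_k=\lfloor d/(k+1)\rfloor$, put
$$
\Pi_t=\sum_{k=0}^d\frac1{k!}\,\mathsf c_{j_k}\{t,v^h(t)\}\Big[\int_0^t\mathsf c_{j_k}\{s,v^h(s)\}\,ds\Big]^k .
$$
Its $k$th term differs from that of the series for $c^h(t)\exp(\int_0^tc^h)$ by at most $A_4^{k+1}(k+1)^{1+\alpha}d^{-\alpha}/k!$. Summing these differences and the omitted tail gives a uniform error $\lesssim d^{-\alpha}$.

Every term of $\Pi_t$ has degree at most $d$ in $x_t$. By (S8), $\Pi_t=\langle p,\Phi_t\rangle$ with
$$
\|p\|\le(A_5\,d\,h^{-3})^{d/2}\le d^{A_6d}.
$$
Choose $d=\lfloor\log n/(8A_6\log\log n)\rfloor$. For large $n$ we then have $n^{-1/2}\|p\|^2\le n^{-1/4}$, and therefore $\varepsilon_C\lesssim(\log\log n/\log n)^\alpha$.

For $m$, use a single Jackson polynomial evaluated at $v^h(t)$. The same argument gives $\varepsilon_O\lesssim(\log\log n/\log n)^\beta$. Apply Theorem 1. $\square$

## A4 Lower bounds

We use Le Cam's two-point argument. If two sample laws are within total variation distance $1/2$ and their estimands differ by at least $2x$, then every estimator errs by at least $x$ with probability at least $1/4$ under one of them.

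### A4.1 A common construction

Take $Z=0$, no events other than the marker, and $r(t)=V$. With probability $1/2$, let $V=U=0$. Otherwise let $V\in[1/2,1]$ and let $U\in\{-1,1\}$ be a function of $V$, with
$$
E(V\mid V\ne0)=3/4,\qquad E(U\mid V\ne0)=0,\qquad\bar u:=E(VU\mid V\ne0).
$$
For $\epsilon_1,\epsilon_2\in[0,1/4]$, put $S=\epsilon_2U/(1+\epsilon_1U)$, and rescale time as $s=2t/\tau$. Given $V$, let $C$, $D$ and $N^\circ$ be independent. Dropout occurs only for $s\le1$, and death only for $s>1$, with
$$
P(C>t\mid V)=1-\tfrac s2(1-\epsilon_1U)\quad(s\le1),\qquad P(D>t\mid V)=1-\tfrac{s-1}2(1+S)\quad(1\le s\le2).
$$
Both probabilities are at least $1/3$. Also $c\le4/\tau$ and $\nu\ge\tau/2$, so Assumptions 1–3 hold.

Integration gives $E(T\mid V)=\tau(7-S)/8$. On $\{V\ne0\}$ we have $S=\epsilon_2(U-\epsilon_1)/(1-\epsilon_1^2)$. Therefore
$$
\frac\psi{w_1}=\frac{E\{V(7-S)\}}{7-E(S)}=\frac38+\frac{\frac34\epsilon_1\epsilon_2-2\bar u\epsilon_2}{28(1-\epsilon_1^2)+2\epsilon_1\epsilon_2}. \tag{S9}
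$$
The last denominator lies in $[26,29]$.

Let $o$ record the time and type of exit, and let $P_\circ$ be its law when $\epsilon_1=\epsilon_2=0$. Given $V$, the density of $o$ with respect to $P_\circ$ is $1+U\ell(o)$. Here $\ell(o)$ equals $-\epsilon_1$ for dropout, $\epsilon_1+\epsilon_2$ for death, and $\epsilon_1-\epsilon_2$ for survival to $\tau$.

The observed data can be simulated from $o$ and the total count $N$ of $N^\circ$, since the event times are uniform given $N$. It thus suffices to compare the laws of $(o,N)$. With $\pi_v$ the Poisson mass function of mean $v\tau_*$, their densities are
$$
\tfrac12\mathbb I(N=0)+\tfrac12E[\{1+U\ell(o)\}\pi_V(N)\mid V\ne0].
$$

### A4.2 Hölder classes

On $\{V\neq0\}$, let $V=1/2+j/(2d)$ and $U=(-1)^j$, where $j\sim{\rm Binomial}(d,1/2)$ and $d\ge2$. Then $\bar u=0$. Compare $(\epsilon_1,\epsilon_2)=(d^{-\alpha}/4,d^{-\beta}/4)$ with $(0,0)$. By (S9), the estimands differ by at least $w_1\epsilon_1\epsilon_2/40$.

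To check membership, extend $U$ to $[0,B]$ as $\cos\{2\pi d(v-1/2)\}$ times a fixed smooth cutoff that vanishes at zero and equals one on $[1/2,B]$. The hazard $c(t)$ is a smooth function of $\epsilon_1U$, and $m_\nu(t)$ is a smooth function of $S$. After their values at $U=0$ are subtracted, their $k$th derivatives in $v$ are $O(\epsilon_1d^k)$ and $O(\epsilon_2d^k)$ for each $k\ge0$. Interpolation bounds the required Hölder norms. The same bound applies to $m_\mu=w_1Vm_\nu$, and (4) is trivial.

Up to sign, $E(U\pi_V\mid V\ne0)$ is $2^{-d}$ times a $d$th finite difference of $\pi_v$ with step $1/(2d)$. Since $\partial_v\pi_v(k)=\tau_*\{\pi_v(k-1)-\pi_v(k)\}$, we have $\|\partial_v^d\pi_v\|_1\le(2\tau_*)^d$. The total variation distance between the sample laws is thus at most $n\{\tau_*/(2d)\}^d$. This tends to zero for $d=\lceil2\log n/\log\log n\rceil$, which proves the bound.

### A4.3 Approximation classes

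Let $h\le1/8$, $\epsilon_1=h^a/4$ and $\epsilon_2=h^b/4$. On $\{V\ne0\}$ let $U$ be a fair sign. Compare the two models
$$
V=\tfrac34+hU\ \text{ with parameters }(\epsilon_1,\epsilon_2),\qquad V=\tfrac34+2hU\ \text{ with parameters }(\epsilon_1/2,\epsilon_2/2).
$$
The product $\bar u\epsilon_2$ in (S9) takes the same value in both, and the denominators differ by at most $6\epsilon_1$. The values of $\psi/w_1$ therefore differ by at least
$$
\epsilon_1\epsilon_2\Big\{\frac3{4\cdot29}-\frac3{16\cdot26}-O(h)\Big\}\gtrsim h^{a+b}
$$
for small $h$.

Since $\tau_0>0$, $V$ is a fixed continuous linear functional of $x_0$. Consider a function bounded by $\epsilon$ on the three values of $V$. By Lagrange interpolation, it is a quadratic in $V$ with coefficients $O(\epsilon/h)$. Approximating it either by this quadratic or by zero gives $e_t^2\lesssim\epsilon^2\min(1,\lambda/h^2)$.

Now $c/K$ is a bounded deterministic function plus $O(\epsilon_1)$. Each $m$ is an affine function of $V$ with bounded coefficients plus $O(\epsilon_2)$. Since $\min(1,y)\le y^a$, we obtain $\varepsilon_C(\lambda)^2\lesssim\lambda^a$ and likewise $\varepsilon_O(\lambda)^2\lesssim\lambda^b$, for all $\lambda\le1$. Both models belong to $\mathcal A(a,b)$ when $L$ is large enough.

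Taylor expansion at $v=3/4$ shows that both densities of $(o,N)$ equal
$$
\tfrac12\mathbb I(N=0)+\tfrac12\{\pi_v(N)+h\,\ell(o)\,\partial_v\pi_v(N)\}+O\Big(h^2\sup_{1/2\le v'\le1}|\partial^2\pi_{v'}(N)|\Big),
$$
where $\ell$ is that of the first model. Both densities are $\gtrsim(\tau_*/2)^N/N!$, and the supremum is $\lesssim(N+1)^2\tau_*^N/N!$. Their chi-squared divergence is therefore
$$
\lesssim h^4\sum_{N\ge0}(N+1)^4(2\tau_*)^N/N!\lesssim h^4.
$$
Take $h$ to be a sufficiently small multiple of $n^{-1/4}$. The sample laws are then within total variation distance $1/2$, which completes the proof of Theorem 2. $\square$

## A5 Double robustness and asymptotic expansion in CRTs

*Part (i).* Independent uniform selections give $M$ independent records satisfying Assumptions 1–3. Sections A2 and A3.1 apply to them with $G$ including the factor $\omega$. If the median errs by more than $x$, then at least half of the selections do. Its error probability is therefore at most twice that for one random selection.

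*Part (ii).* Let $\Sigma$, $\Xi$ and $\bar g$ now denote the population quantities with $\phi(t)$ in place of $\Phi_t$. Inverses are taken on the available coordinates. Let $\gamma$ be the unique solution of
$$
\dot\gamma=\Sigma^{-1}\Xi\gamma,\qquad\gamma(0)=\mathbf 1,
$$
and put $\theta^\star=\int\gamma^{\mathsf T}\bar g\,dt$. Lemma A1, applied to the path $\sum_k\gamma_k(t)p_k$, gives
$$
\theta^\star-\theta=\int_0^\tau E\{Ym\,\phi^{\mathsf T}(\dot\gamma-c\gamma)\}\,dt .
$$
Under the outcome working model, $m=q(t)^{\mathsf T}\phi$ on $\{X\ge t\}$. The integrand is then $q^{\mathsf T}(\Sigma\dot\gamma-\Xi\gamma)=0$.

Under $\mathcal C$, write $c/K=p(t)^{\mathsf T}\phi$ on $\{X\ge t\}$, with $p(t)$ supported on the available coordinates. The eigenvalue condition makes $p$ bounded. The path $\gamma^\circ=\mathbf 1+\int p$ satisfies $\phi^{\mathsf T}\gamma^\circ=1/K$ on $\{X\ge t\}$, and hence $\Sigma p=\Xi\gamma^\circ$. Uniqueness gives $\gamma=\gamma^\circ$, so $Y\phi^{\mathsf T}(\dot\gamma-c\gamma)=0$. In either case, $\theta^\star=\theta$.

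The estimator is a function of three averages over independent clusters: $\widehat\Sigma$, $\widehat\Xi$, and the average of $\int_0^\cdot Q^\phi\mathbf 1\,Y\,dG$. The entries of $Q^\phi$ and the observed counts have moments of all orders. Each coordinate of each cluster contribution is therefore a difference of monotone processes with square-integrable envelopes. Averages of such processes satisfy the uniform central limit theorem (van der Vaart and Wellner, 1996, Section 2.11). Their total variations are bounded by a constant with probability tending to one.

Matrix inversion is uniformly differentiable under the eigenvalue condition. Stieltjes integration and product integration are Hadamard differentiable in the supremum norm when the limits have bounded variation and the integrators have uniformly bounded variation (Andersen et al., 1993, Section II.8). These conditions hold here because $\Sigma$ is monotone between the times $s_k$. The functional delta method and its bootstrap version therefore apply (van der Vaart and Wellner, 1996, Section 3.9).

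To identify the derivative, let $\Gamma(t,s)$ be the solution operator of the equation for $\gamma$ from time $t$ to time $s$. Put
$$
q^\star(t)=\Sigma(t)^{-1}\int_t^\tau\Gamma(t,s)^{\mathsf T}\bar g(s)\,ds .
$$
A perturbation $(\delta\Sigma,\delta\Xi)$ adds the forcing term $\Sigma^{-1}(\delta\Xi\,\gamma-\delta\Sigma\,\dot\gamma)$ to the linearized equation. Variation of constants then gives the cluster-level influence function
$$
\varphi_{i}=\frac1{n_i}\sum_{j=1}^{n_i}\Big[\int_0^\tau\gamma^{\mathsf T}Q^\phi_{ij}\mathbf 1\,Y_{ij}\,dG_{ij}+\int_0^\tau q^{\star\mathsf T}Q^\phi_{ij}\{\gamma\,dN^C_{ij}-Y_{ij}\,d\gamma\}\Big]-\theta^\star. \tag{S10}
$$
The two choices of $G$ give $\varphi_{\mu,i}$ and $\varphi_{\nu,i}$. The delta method for their ratio completes the proof of Theorem 3. $\square$
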